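# A Short Proof of the Reward and Risk Bounds for Dynamic Treatment Regimens With a Cumulative Risk Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dynamic treatment regimen should achieve a high reward without accumulating too much adverse risk. Liu, Wang, Fu, and Zeng estimated such regimens through a Lagrange function and gave finite-sample reward and risk bounds for a backward and a simultaneous algorithm. In this work, we give short proofs of both theorems. The simultaneous bound follows from a factorization of the multistage ramp loss and an elementary Lagrangian inequality, with no induction over stages and under weaker assumptions. The backward bound holds as stated because two of its assumptions are incompatible. We therefore also prove a backward bound directly, under a weaker margin condition that can be satisfied.

**KEYWORDS:** Benefit-risk tradeoff; Lagrange function; Margin condition; Outcome weighted learning; Ramp loss

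## 1. Introduction

A dynamic treatment regimen (DTR) selects a patient's treatment at each of several stages from the history recorded so far. Optimal regimens can be learned by regression (Qian and Murphy 2011), by backward weighted classification, known as O-learning (Zhao et al. 2015; Liu et al. 2018), or by maximizing one nonconcave surrogate over all stages (Laha et al. 2024).

When effective treatments also cause harm, the search must be constrained. One line of work limits the risk of a single decision (Wang, Fu, and Zeng 2018) or of each stage separately (Liu et al. 2024b). Another imposes budgets on exact empirical welfare maximization (Sakaguchi 2025). Liu et al. (2024a), henceforth LWFZ, studied kernel estimators under a constraint on the total risk, which they called the cumulative benefit-risk (CBR) problem. Their Theorems 1 and 2 bound the lost reward and the excess risk for O-learning and for a multistage ramp loss (MRL).

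The difficulty is that the multiplier is chosen from the data, through an equation involving a smoothed risk. The smoothing is harmless only if the fitted decision functions are rarely near zero. Moreover, a small Lagrangian regret says little about the reward if the multiplier puts almost no weight on it.

This article makes three contributions. First, we write the MRL as a margin times a nonnegative weight. Comparing the fitted regimen with one that reverses its last decision then controls the smoothing error. Second, we pass from Lagrangian regret to reward by two comparisons, without showing that the estimated multiplier converges and without monotonicity or continuity of the risk curve. Together with two standard kernel estimates, these steps prove Theorem 2 of LWFZ. Third, we show that the hypotheses of their Theorem 1 are inconsistent, and we prove a nonvacuous replacement.

No lemma of LWFZ is assumed. Their proofs, the only earlier ones we know of, are in an online supplement that we have not consulted, so the routine kernel estimates may overlap with theirs.

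Section 2 recalls the method, Section 3 states the results, Section 4 gives an example, and Section 5 discusses scope. All proofs are in the supplementary material at the end.

## 2. Method

### 2.1. Problem Setup and Assumptions

We observe $n$ independent copies of $Z=(H_1,A_1,\dots,H_T,A_T,Y,R)$, with empirical mean $\mathbb P_n$. The treatment $A_t$ is $\pm1$. The history $H_t\in\mathcal H_t\subset\mathbb R^{d_t}$ contains all earlier histories and treatments. The reward $Y$ and the risk $R$ are bounded in absolute value by $M$. We keep the assumption numbers of LWFZ.

**Assumptions 1–3.** The stable unit treatment value assumption holds, there are no unmeasured confounders, and the known assignment probabilities satisfy $p(a\mid H_t)\ge c_1>0$ for $a=\pm1$.

LWFZ write $c_1\le p(1\mid H_t)\le c_2<1$. We take $c_1\le 1-c_2$, so that $c_1$ bounds both arms. Put

$$b=c_1^{-T},\qquad B=Mb,\qquad W_t=\prod_{s\ge t}p(A_s\mid H_s)^{-1},\qquad W=W_1\le b .$$

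For decision functions $f=(f_1,\dots,f_T)$, where $f_t$ is always evaluated at $H_t$, let

$$I_f=\prod_t\mathbb I(A_tf_t>0),\qquad \mathcal V(f)=E[WYI_f],\qquad \mathcal R(f)=E[WRI_f].$$

A *regimen* $D$ is such a tuple with values $\pm1$, and we set $\operatorname{sign}0=1$. Since $E[WI_D]=1$ and $I_f\le I_{\operatorname{sign}f}$, we have $|\mathcal V|,|\mathcal R|\le M$. The CBR problem is to maximize $\mathcal V(D)$ subject to $\mathcal R(D)\le\tau$. Let $D^*$ be a solution. Its value is $\mathcal V(g_1^*,\dots,g_T^*)$ in the notation of LWFZ.

### 2.2. A General Inequality for the CBR Problem

For $\gamma\in[0,1]$, define

$$O_\gamma=(1-\gamma)Y-\gamma R,\qquad L_\gamma=(1-\gamma)\mathcal V-\gamma\mathcal R .$$

Let $Q_{T,\gamma}=E[O_\gamma\mid H_T,A_T]$ and $Q_{t,\gamma}=E[\max_aQ_{t+1,\gamma}(H_{t+1},a)\mid H_t,A_t]$. Write $q_{t,\gamma}=Q_{t,\gamma}(\cdot,1)-Q_{t,\gamma}(\cdot,-1)$. The optimal decision functions $g^*_{t,\gamma}$ have the sign of $q_{t,\gamma}$ wherever it is nonzero, and the regimen $D_\gamma=\operatorname{sign}g^*_\gamma$ maximizes $L_\gamma$ over regimens. Set $\mathfrak R(\gamma)=\mathcal R(D_\gamma)$.

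**Assumption 4.** $\mathfrak R$ is continuous and $\mathfrak R(1)<\tau\le\mathfrak R(0)$.

Our bounds need only the slack $\zeta=\tau-\mathfrak R(1)>0$. The $\tau$-dependent constant of LWFZ can be taken to be

$$C_4=1+4M/\zeta .$$

**Lemma 1.** *Let $\zeta>0$, $\gamma\in[0,1]$, and $x,y\ge0$. If a regimen $D$ satisfies $L_\gamma(D_\gamma)-L_\gamma(D)\le x$ and $\mathcal R(D)\ge\tau-y$, then $\mathcal V(D^*)-\mathcal V(D)\le C_4(x+y)$.*

The lemma combines the argument of Everett (1963) with the classical use of a strictly feasible point to bound a multiplier (e.g., Nedić and Ozdaglar 2009).

### 2.3. Backward Algorithm

Let $\mathcal G_t$ be the reproducing kernel Hilbert space (RKHS) on $\mathcal H_t$ of the kernel $\exp(-\sigma_t^2\|h-h'\|^2)$. We suppress the dependence of $\sigma_t$ and of the penalty $\lambda_t$ on $n$. For $t=T,\dots,1$, outcome weighted learning (OWL) takes $\hat f_t$ to minimize over $\mathcal G_t$

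$$\mathbb P_n\big[W_tJ_t|O_\gamma|\{1-\operatorname{sign}(O_\gamma)A_tf_t\}^+\big]+\lambda_t\|f_t\|^2,\qquad J_t=\prod_{s>t}\mathbb I(A_s\hat f_s>0).\tag{1}$$

This is display (5) of LWFZ, with a negative weight handled in the usual way by reversing the label (Liu et al. 2018). O-learning means OWL or its augmented version.

### 2.4. Simultaneous Algorithm

Let $\psi(x)=\max\{\min(x,1),0\}$ and $\Psi_f=\min_t\psi(A_tf_t)$. The MRL estimator $\hat f$ is a global maximizer of $\mathbb P_n\ell_{\gamma,f}-\sum_t\lambda_t\|f_t\|^2$ over $\prod_t\mathcal G_t$, where

$$\ell_{\gamma,f}=W\Big\{O_\gamma^+\Psi_f+O_\gamma^-\sum_{a\ne(A_1,\dots,A_T)}\min_t\psi(a_tf_t)\Big\}.\tag{2}$$

Among all $a\in\{\pm1\}^T$, only $a=\operatorname{sign}f$ can give a nonzero minimum. Hence

$$\ell_{\gamma,f}=m_f\,w_{\gamma,\operatorname{sign}f},\qquad m_f=\min(1,|f_1|,\dots,|f_T|),\qquad w_{\gamma,D}=W\{O_\gamma^+I_D+O_\gamma^-(1-I_D)\}.\tag{3}$$

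In particular, $0\le\ell_{\gamma,f}\le B$.

### 2.5. Estimating the Multiplier Using the Risk Control

For either algorithm, $\hat\gamma$ is chosen so that the fit $\hat f$ at $\gamma=\hat\gamma$ satisfies

$$\mathbb P_n[WR\,\Psi_{\hat f/\eta}]=\tau,\tag{4}$$

where $\eta\in(0,1]$ is a smoothing parameter. The results below apply to every such pair $(\hat\gamma,\hat f)$.

## 3. Theoretical Results

We wish to bound

$$\mathcal E=\max\{\mathcal V(D^*)-\mathcal V(\hat f),\ \mathcal R(\hat f)-\tau\},$$

which covers both inequalities (10) and (11) of LWFZ. As they do, we assume that each $\mathcal H_t$ is compact and that $\lambda_t\to0$, $\sigma_t\to\infty$, and $\lambda_t\sigma_t^{d_t}\to0$. We use these limits only to take $\lambda_t\le1\le\sigma_t$.

Let $\Delta_{t,\gamma}(h)$ be the distance from $h$ to the set on which $g^*_{t,\gamma}$ has strictly the opposite sign. It is $0$ if $g^*_{t,\gamma}(h)=0$, and the distance to the empty set is $\infty$.

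**Assumption 5.** There are $\alpha_t,K>0$ such that $E\exp\{-\Delta_{t,\gamma}^2(H_t)/s\}\le Ks^{\alpha_td_t/2}$ for all $t$, $\gamma$, and $s>0$.

**Assumption 6.** There is $K_1>0$ such that $P(H_t\in F)\le K_1E[|q_{t,\gamma}|\mathbb I(H_t\in F)]$ for all $t$, $\gamma$, and measurable $F$.

Fix $\nu_t,\nu_t'\in(0,2)$ and $\theta_t,\theta_t'>0$. Put

$$\Gamma_t=\sigma_t^{(1-\nu_t/2)(1+\theta_t)d_t/2}\lambda_t^{-\nu_t/4},$$

and define $\Gamma_t'$ in the same way from $\nu_t',\theta_t'$. The sets $\mathcal H_t$ and the exponents $\alpha_t$ are regarded as fixed. Apart from these, $C_{1,t}$ depends only on $(\nu_t,\theta_t,d_t,c_1,M,K)$, $C_{2,t}$ on $(\nu_t',\theta_t',d_t,c_1,M)$, and $c_t'$ on $(\nu_t,\theta_t,d_t,c_1,M)$.

**Theorem 1 (Theorem 1 of LWFZ).** *Suppose Assumptions 1–6 hold. Let*

$$\epsilon_n=\sum_tc_1^{t-1}C_{1,t}\Big(\frac{\Gamma_t}{\sqrt n}+\lambda_t\sigma_t^{d_t}+\sigma_t^{-\alpha_td_t}\Big),\qquad \xi_n=Tb^2\sum_tC_{2,t}\frac{\Gamma_t'}{\sqrt n}\,\epsilon_n^{-\nu_t'/2}.$$

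*For O-learning with $\eta=\epsilon_n/M$ and small $\delta>0$, we have $\mathcal E\le C_4\{C_3Tb(\delta+\epsilon_n)+\xi_n\}$ with probability at least $1-\sum_te^{-c_t'n\delta^2}-e^{-n\delta^2/(2B^2)}$. Here $C_3$ depends on $(M,K_1)$.*

Theorem 1 follows at once, for every variant of O-learning and any constants, from the next result.

**Proposition 1.** *Under Assumptions 1–3 and 6, $\mathfrak R$ is constant. Thus Assumption 4 fails.*

So Theorem 1 is true but vacuous. Theorem 3 below gives a direct argument that does not rely on this.

For the MRL, LWFZ use a different condition. Let $J^*_t=\prod_{s>t}\mathbb I(A_s=D_{s,\gamma})$ and

$$U_{t+1,\gamma}=E\big[W_{t+1}\{O_\gamma^+J_t^*+O_\gamma^-(1-J_t^*)\}\mid H_{t+1}\big],$$

which reduces to $O_\gamma^+$ at $t=T$.

**Assumption 7.** There is $K_2>0$ such that $P(F)\le K_2E[\mathbb I_F\,U_{t+1,\gamma}/\prod_{s\le t}p(A_s\mid H_s)]$ for all $t$, $\gamma$, and events $F$ determined by $(H_t,A_t)$.

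We use only the following consequence of the case $t=T$. It also holds if the terminal $U$ is taken to be $|O_\gamma|$.

$$P(F)\le K_2E[W|O_\gamma|\mathbb I_F]\quad\text{for all }\gamma\text{ and all }F\text{ determined by }(H_T,A_T).\tag{5}$$

**Lemma 2.** *Let $D=\operatorname{sign}f$ and $X=Ew_{\gamma,D_\gamma}-E\ell_{\gamma,f}$. Then $L_\gamma(D_\gamma)-L_\gamma(D)\le X$. Under (5), also $P(I_D=1,\ m_f<1/4)\le4K_2X$.*

The first claim is an excess-risk comparison in the style of Bartlett, Jordan, and McAuliffe (2006). It contains the Fisher consistency of the MRL found by LWFZ.

**Theorem 2.** *Suppose Assumptions 1–3 and 5 hold, $\zeta>0$, and (5) holds. For suitable $C_{1,t},C_{2,t}$, let*

$$\epsilon_n=b\sum_tC_{1,t}\Big\{\frac{\sqrt T+(T^2b^3)^{\nu_t/4}\Gamma_t}{\sqrt n}+\lambda_t\sigma_t^{d_t}+b\,\sigma_t^{-\alpha_td_t}\Big\},\qquad \xi_n=Tb^2\sum_tC_{2,t}\frac{b^{\nu_t'/4}\Gamma_t'}{\sqrt n}\,\epsilon_n^{-\nu_t'/2}.$$

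*For the MRL with $\eta=\epsilon_n$ and every $\delta\ge0$, with probability at least $1-2e^{-n\delta^2/(2B^2)}$,*

$$\mathcal E\le C_4\{C_3\sqrt T\,b(\delta+\epsilon_n)+\xi_n\},\qquad C_3=4+8M+24MK_2 .$$

This implies Theorem 2 of LWFZ. That theorem has the same $\epsilon_n$ and $\xi_n$, assumes all of Assumptions 4 and 7, has $T$ in place of $\sqrt T$ in the last display, and has $3$ in place of $2$ before the exponential.

For the backward algorithm, we relax Assumption 6 to a margin condition of the type in Tsybakov (2004): for some $\rho\in(0,1]$ and all $t,\gamma,F$,

$$P(H_t\in F)\le\big\{K_1E[|q_{t,\gamma}|\mathbb I(H_t\in F)]\big\}^\rho .\tag{6}$$

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold, $\zeta>0$, and (6) holds. Take $\epsilon_n,\xi_n,\eta$ as in Theorem 1. For the estimator (1) and every $\delta\ge0$, with probability at least $1-e^{-n\delta^2/(2M^2)}$,*

$$\mathcal E\le C\{(\delta+\epsilon_n)^{\rho^T}+\xi_n\},$$

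*where $C$ does not depend on $n$, $\delta$, $\lambda_t$, or $\sigma_t$.*

At $\rho=1$, condition (6) is Assumption 6 and the rate is that of Theorem 1, although we do not track how $C$ depends on $T$.

## 4. An Example

The hypotheses of Theorems 2 and 3 can be met with an active constraint. Let $T=1$, let $H$ be uniform on $[-1,1]$, and let $A$ be an independent fair sign. Set $Y=3+A(1+H)$ and $R=-3+A(1-H)$. Then

$$O_\gamma=3+A(H+1-2\gamma)\ge1,\qquad q_{1,\gamma}=2(H+1-2\gamma),\qquad \mathfrak R(\gamma)=2(1-\gamma)^2-4 .$$

Assumption 4 holds with $\tau=-3$, and Assumption 7 holds with $K_2=1$. Since $\Delta_{1,\gamma}\ge|H+1-2\gamma|$, Assumption 5 holds with $\alpha_1=K=1$. Finally, $\int_F|h+1-2\gamma|\,dh\ge P(H\in F)^2$, which is (6) with $\rho=1/2$ and $K_1=1$.

## 5. Discussion

An active constraint forces some optimal decision to change as $\gamma$ varies, and the treatment contrast must then pass through zero. This is why Assumption 6 cannot hold along the whole path. Assumption 7 bounds the weights from below instead of the contrasts, and so avoids the problem.

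Like LWFZ, we assume exact optimization and a solution of (4). If (4) holds only up to a tolerance, the proofs of Theorems 2 and 3 apply with that tolerance added to $\xi_n$. Theorem 3 does not cover augmented OWL, and we do not claim that its exponent is sharp.

## Supplementary Material

### S.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The hypotheses give, for every regimen $D'$,

$$(1-\gamma)\{\mathcal V(D')-\mathcal V(D)\}+\gamma\{\tau-\mathcal R(D')\}\le x+y .$$

Let $z=\mathcal V(D^*)-\mathcal V(D)\le2M$, and assume $z>0$. Taking $D'=D^*$, and then a regimen of risk $\mathfrak R(1)$, yields

$$(1-\gamma)z\le x+y,\qquad \gamma\zeta\le x+y+2M(1-\gamma).$$

Multiply the second inequality by $z$ and use the first to get $\gamma\zeta z\le4M(x+y)$. Hence $z=(1-\gamma)z+\gamma z\le C_4(x+y)$. ∎

*Proof of Lemma 2.* Drop $\gamma$ from $w$. We have $Ew_D=L_\gamma(D)+E[WO_\gamma^-]$, and the last term does not depend on $D$. Since $\ell_{\gamma,f}\le w_D$ by (3), the first claim follows.

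The event $N=\{m_f<1/4\}$ is determined by $H_T$. Reversing the last decision of $D$ on $N$ therefore defines a regimen $D'$. Both $Ew_D$ and $Ew_{D'}$ are at most $Ew_{D_\gamma}$, so

$$2X\ge E[w_D+w_{D'}-2m_fw_D].$$

Off $N$, the integrand is $2(1-m_f)w_D\ge0$. On $N$, it is at least $(w_D+w_{D'})/2\ge0$. On $F=N\cap\{I_D=1\}$ we have $I_{D'}=0$, so $w_D+w_{D'}=W|O_\gamma|$. Thus $E[W|O_\gamma|\mathbb I_F]\le4X$, and (5) gives the second claim. ∎

### S.2. Two Kernel Estimates

Here $C_t$ denotes a constant depending only on $(\nu_t,\theta_t,d_t,M)$ in Lemma S.2, and on $(d_t,K)$ in Lemma S.1, apart from the fixed $\mathcal H_t$ and $\alpha_t$. The first estimate uses the Gaussian smoothing construction of Steinwart and Scovel (2007).

**Lemma S.1.** *Under Assumption 5, for every $t$ and $\gamma$ there is $v_t\in\mathcal G_t$ with*

$$|v_t|\le1,\qquad\|v_t\|^2\le C_t\sigma_t^{d_t},\qquad E|v_t-D_{t,\gamma}|\le C_t\sigma_t^{-\alpha_td_t}.$$

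*Proof.* Drop the indices. For $y$ within distance $1$ of $\mathcal H$, let $u(y)=1$ if $y$ is closer to $\{g^*>0\}$ than to $\{g^*<0\}$, and $u(y)=-1$ otherwise. Let $u=0$ elsewhere. Let $G\sim N(0,(4\sigma^2)^{-1}I_d)$ have density $\varphi$, and put $v=\varphi*u$, so that $|v|\le1$.

The kernel equals $(\pi/\sigma^2)^{d/2}\int\varphi(h-y)\varphi(h'-y)\,dy$. This feature representation gives $v\in\mathcal G$ and $\|v\|^2\le(\sigma^2/\pi)^{d/2}\int u^2\le C\sigma^d$.

Letting $s\to0$ in Assumption 5 shows that $g^*(H)\ne0$ almost surely. If $g^*(h)\neq0$, then $u=D(h)$ on the open ball about $h$ of radius $r=\min\{\Delta(h)/2,1\}$. Since $Ee^{\sigma^2\|G\|^2}=2^{d/2}$, Markov's inequality gives

$$|v(h)-D(h)|\le2P(\|G\|\ge r)\le2^{1+d/2}\big\{e^{-\sigma^2\Delta^2(h)/4}+e^{-\sigma^2}\big\}.$$

By Assumption 5 with $s=4/\sigma^2$, the expectation is at most $2^{1+d/2}(K2^{\alpha d}\sigma^{-\alpha d}+e^{-\sigma^2})\le C\sigma^{-\alpha d}$. ∎

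As a remark, $C$ can be taken free of $\alpha$ once $\sigma\ge\alpha d$. Then $e^{-\sigma^2}\le\sigma^{-\alpha d}$. Also, either $\Delta=\infty$ almost surely and the first term is absent, or $s=1/4$ gives $2^{\alpha d}\le Ke^{4\operatorname{diam}(\mathcal H)^2}$.

The second estimate uses three published facts. Write $\mathcal N(\varepsilon)$ for a covering number in $L_2(\mathbb P_n)$. In (b) and (c), $S$ is the supremum of $|(\mathbb P_n-E)\Phi|$ over a separable class of functions bounded by $B$.

- **(a)** For $\sigma\ge1$, $\nu\in(0,2)$, and $\theta>0$, the unit ball of the Gaussian RKHS on a Euclidean ball in $\mathbb R^d$ satisfies $\log\mathcal N(\varepsilon)\le c\,\sigma^{(1-\nu/2)(1+\theta)d}\varepsilon^{-\nu}$. The constant $c$ is free of $\sigma$, $\varepsilon$, and the sample (Steinwart and Scovel 2007, Theorem 2.1). By restriction, the same holds on $\mathcal H_t$.
- **(b)** $ES\le c\,n^{-1/2}E\int_0^B\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon$ for an absolute constant $c$ (van der Vaart and Wellner 1996, Lemma 2.3.1 and Corollary 2.2.8).
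- **(c)** $P(S>ES+\delta)\le e^{-n\delta^2/(2B^2)}$ (McDiarmid 1989).

Let $\mathcal B=\{f:\lambda_t\|f_t\|^2\le B\text{ for all }t\}$. Let $[f]$ be the vector of values $f_t(H_t)$ clipped to $[-1,1]$.

**Lemma S.2.** *Let $\Phi(Z,\gamma,u)$ be bounded by $B$ and $4B$-Lipschitz in $(\gamma,u)\in[0,1]\times[-1,1]^T$ for the maximum norm. For fixed $\eta>0$, with probability at least $1-e^{-n\delta^2/(2B^2)}$,*

$$\sup_{\gamma\in[0,1],\,f\in\mathcal B}\big|(\mathbb P_n-E)\Phi(Z,\gamma,[f/\eta])\big|\le\delta+B\sqrt{T/n}\Big(C_0+\sum_tC_tb^{\nu_t/4}\Gamma_t\eta^{-\nu_t/2}\Big),$$

*where $C_0$ is absolute. The same holds with the primed parameters.*

*Proof.* The function $f_t/\eta$ lies in the RKHS ball of radius $(B/\lambda_t)^{1/2}/\eta$. Take an $\varepsilon$-net of each such ball by (a), and an $\varepsilon$-net of $[0,1]$. Clipping is a contraction, so their product yields a $4B\sqrt{T+1}\,\varepsilon$-net of the class. Its log-cardinality is at most

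$$\log(1+1/\varepsilon)+\sum_tC_tb^{\nu_t/2}\Gamma_t^2(\eta\varepsilon)^{-\nu_t}.$$

The square root of each term is integrable on $(0,1)$ because $\nu_t<2$. Apply (b) and (c). ∎

### S.3. Proof of Proposition 1 and Theorem 1

Apply Assumption 6 to $F=\{|q_{t,\gamma}|<1/K_1\}$. If $F$ had positive probability, we would get $P(H_t\in F)<P(H_t\in F)$. So $|q_{t,\gamma}|\ge1/K_1$ almost surely.

Next, $|O_\gamma-O_{\gamma'}|\le2M|\gamma-\gamma'|$. Conditional expectations and maxima preserve this bound, so $|q_{t,\gamma}-q_{t,\gamma'}|\le4M|\gamma-\gamma'|$ almost surely. Therefore $D_\gamma=D_{\gamma'}$ almost surely whenever $|\gamma-\gamma'|<1/(4MK_1)$.

Thus $\mathfrak R$ is locally constant on $[0,1]$, and hence constant. This contradicts $\mathfrak R(1)<\tau\le\mathfrak R(0)$. ∎

### S.4. Proof of Theorem 2

Since $\tau>\mathfrak R(1)\ge-M$, we always have $\mathcal E\le2M$. As $C_3\ge8M$, we may assume $\eta=\epsilon_n\le1/4$. Put $\omega=\sqrt T(\delta+\epsilon_n)$. We take $C_{1,t}$ and $C_{2,t}$ large enough relative to $M$ and the constants of Section S.2. Expectations are over a new observation, with $(\hat\gamma,\hat f)$ held fixed.

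*Step 1: Concentration.* The sum in (2) has at most one nonzero term, so it is a maximum. Hence $\ell_{\gamma,f}$ is $B$-Lipschitz in $[f]$, and it is $2B$-Lipschitz in $\gamma$. Likewise, $WR\Psi_{f/\eta}$ is $B$-Lipschitz in $[f/\eta]$. Apply Lemma S.2 to the first function with $\eta$ replaced by $1$, and to the second with the primed parameters. With the stated probability, for all $\gamma$ and all $f\in\mathcal B$,

$$|(\mathbb P_n-E)\ell_{\gamma,f}|\le\omega,\qquad|(\mathbb P_n-E)[WR\Psi_{f/\eta}]|\le\omega+\xi_n.\tag{7}$$

*Step 2: Surrogate regret.* Let $\gamma=\hat\gamma$ and take $v$ from Lemma S.1. Comparison with $f=0$ shows that $\hat f\in\mathcal B$. Also $v\in\mathcal B$, because $\lambda_t\|v_t\|^2\le M\epsilon_n$. By (3), $w_{\gamma,D_\gamma}=\ell_{\gamma,D_\gamma}$. The optimality of $\hat f$ and (7) now give

$$X:=Ew_{\gamma,D_\gamma}-E\ell_{\gamma,\hat f}\le\sum_t\big\{B\,E|v_t-D_{t,\gamma}|+\lambda_t\|v_t\|^2\big\}+2\omega\le\epsilon_n+2\omega\le3\omega .$$

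*Step 3: Risk and reward.* Let $D=\operatorname{sign}\hat f$. The three variables $I_D$, $I_{\hat f}$, and $\Psi_{\hat f/\eta}$ lie in $[0,1]$. They coincide unless $I_D=1$ and $m_{\hat f}<1/4$. By Lemma 2, replacing one by another in $E[WY\,\cdot\,]$ or $E[WR\,\cdot\,]$ costs at most $\beta=12K_2B\omega$.

By (4) and (7), both $\mathcal R(\hat f)$ and $\mathcal R(D)$ are therefore within $y=\omega+\xi_n+\beta$ of $\tau$. This proves the risk bound. Lemmas 1 and 2 give

$$\mathcal V(D^*)-\mathcal V(\hat f)\le C_4(3\omega+y)+\beta\le C_4\{(4+24MK_2)b\,\omega+\xi_n\},$$

which proves the reward bound. ∎

### S.5. Proof of Theorem 3

This section is not needed for Theorems 1 and 2. Write $\lesssim$ for an inequality up to a constant of the kind allowed in Theorem 3, and put $\omega=\delta+\epsilon_n$. Since $\mathcal E\le2M$, we may assume that $\omega$ is small enough that $\omega\le1$, $\eta\le1/2$, and the functions $v$ of Lemma S.1 lie in $\mathcal B$. Comparison with zero in (1) gives $\hat f\in\mathcal B$.

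For $u\in[-1,1]^T$, let $S_t=\min_{s>t}\psi(A_su_s)$ and $\mu_t=\max_{s>t}(1-|u_s|)$, with $S_T=1$ and $\mu_T=0$. Apply Lemma S.2 to the $2T$ functions $W_tO_\gamma A_tu_tS_t$ and $B\mu_t$ at $u=[f]$, and with primed parameters to $WR\Psi_{f/\eta}$. In each case replace $\delta$ by $b\delta+B\{2\log(2T+1)/n\}^{1/2}$. Note that $n^{-1/2}\lesssim\epsilon_n$. With the stated probability, the first $2T$ uniform deviations are then $\lesssim\omega$, and the last is $\lesssim\omega+\xi_n$.

Now let $\gamma=\hat\gamma$, $u=[\hat f]$, and $e_t=E|u_t-D_{t,\gamma}|$. Clipping does not increase the hinge loss, and $|O_\gamma|\{1-\operatorname{sign}(O_\gamma)A_tx\}^+=|O_\gamma|-O_\gamma A_tx$ for $|x|\le1$. Comparing $\hat f_t$ with $v_t$ in (1) therefore gives

$$\mathbb P_n[W_tO_\gamma A_t(v_t-u_t)J_t]\le\lambda_t\|v_t\|^2\lesssim\omega .$$

Replace $J_t$ by $S_t$, using $0\le J_t-S_t\le\mu_t$. Then replace $\mathbb P_n$ by $E$, using the deviation bounds. Finally replace $S_t$ by $J_t^*$. Both $\mu_t$ and $|S_t-J_t^*|$ are at most $\sum_{s>t}|u_s-D_{s,\gamma}|$, so

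$$E[q_{t,\gamma}(v_t-u_t)]=E[W_tO_\gamma A_t(v_t-u_t)J_t^*]\lesssim\omega+\sum_{s>t}e_s,$$

where the equality follows by iterated conditioning. By Lemma S.1 we may replace $v_t$ by $D_{t,\gamma}$. The left side then becomes $2E[|q_{t,\gamma}|h]$, where $h=|D_{t,\gamma}-u_t|/2\in[0,1]$.

Apply (6) to the sets $\{h>x\}$, integrate over $x\in(0,1)$, and use Jensen's inequality. This gives $Eh\le\{K_1E[|q_{t,\gamma}|h]\}^\rho$. Hence $e_t\lesssim(\omega+\sum_{s>t}e_s)^\rho$, and backward induction yields $\sum_te_t\lesssim\omega^{\rho^T}$.

Outside an event of probability at most $2\sum_te_t$, we have $D_{t,\gamma}\hat f_t>1/2\ge\eta$ for all $t$. There, $I_{\hat f}=\Psi_{\hat f/\eta}=I_{D_\gamma}$. Together with (4), this gives

$$|\mathcal R(\hat f)-\tau|+|\mathcal R(D_\gamma)-\tau|+|\mathcal V(\hat f)-\mathcal V(D_\gamma)|\lesssim\omega^{\rho^T}+\xi_n .$$

Lemma 1 with $D=D_\gamma$ and $x=0$ completes the proof. ∎
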